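\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\Sib}{Sib}

\title{A short proof of the identifiability criterion for linear
non-Gaussian causal models under general confounding}
\author{Claude}
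\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear causal model with general confounding, the directed edges of a
mixed graph carry the coefficients, and the bidirected edges mark the errors
that may be dependent. For acyclic graphs and generic non-Gaussian errors,
Tramontano, Drton and Etesami characterized the identifiable coefficients by
counting disjoint paths. Their proof determines all coefficient matrices that
fit the observed distribution and then evaluates minors of a path matrix by the
Lindstr\"om--Gessel--Viennot lemma. We give a shorter and more elementary proof
of the full theorem. It modifies a single error term, and it obtains the path
count from the fact that linear independence and the existence of disjoint paths
obey the same recursion along a causal order. The proof uses no determinants and
quotes no combinatorial theorem. Beyond basic linear algebra, its only tool is
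Fubini's theorem.
\end{abstract}

\section{Introduction}

Before a causal effect can be estimated from observational data, one has to know
that the distribution of the data determines it. In a structural equation model,
one would like to read the answer off the graph. We consider this question for
the linear equations
\begin{equation}\label{eq:model}
X_u=\sum_{w\,:\,w\to u}\lambda_{wu}X_w+\eps_u,\qquad u\in V,
\end{equation}
attached to an acyclic directed mixed graph (ADMG) on a node set $V$. Confounding
enters through the errors $\eps_u$. They obey the independence relations
prescribed by the missing bidirected edges, and their dependence need not have
any particular form.

Identification fails when part of the sum in \eqref{eq:model} can be moved into
the error term without violating these relations.

\begin{example}\label{ex:intro}
Take the directed edges $1\to2$, $1\to3$, $2\to5$, $3\to5$, $4\to5$ and the
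bidirected edges $2\leftrightarrow5$, $3\leftrightarrow5$. The model asks that
$\eps_1$, $\eps_4$ and $(\eps_2,\eps_3,\eps_5)$ be mutually independent and that
$\eps_2\indep\eps_3$. In the combination
\[
\lambda_{13}X_2-\lambda_{12}X_3=\lambda_{13}\eps_2-\lambda_{12}\eps_3
\]
the error $\eps_1$ cancels, so any multiple of it can be moved into $\eps_5$.
Thus neither $\lambda_{25}$ nor $\lambda_{35}$ is determined when
$\lambda_{12}\lambda_{13}\neq0$.
\end{example}

The main theorem of \citet[Thm.~3.6]{TDE} is a necessary and sufficient graphical
condition for the generic identifiability of any set of coefficients in one of
the equations \eqref{eq:model}. In this paper, we prove that theorem under its
original hypotheses from two short lemmas. The first says which combinations can
be moved into an error term. The second says when such combinations exist, by an
induction that replaces the last node of a set with one of its parents.

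\subsection{Related Work}

The model, the genericity assumption, the removable ancestors and the criterion
are due to \citet{TDE}, whose proof is the only earlier one we know. We follow
the numbering of their revised arXiv version. They compute the entries of the
matrix that relates two candidate error vectors (their Lemma~3.1). They then
describe all admissible coefficient matrices by linear systems, which involves
checking a Markov property after all errors have been transformed at once (their
Lemma~3.3). Finally, they compare the ranks of two such systems. To turn ranks
into path counts, they quote the determinant expansion of \citet{Lindstrom} and
\citet{GV}, together with its generic non-vanishing (their Lemma~3.5).

We keep their passage from probability to linear algebra, and the first half of
our Lemma~\ref{lem:shift} is their argument with its two cases merged. The
savings lie elsewhere. The Markov property has to be checked only after a change
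in one coordinate. More importantly, the theorem depends only on which sets of
certain vectors are linearly independent, so no minor has to be evaluated. One
induction (Lemma~\ref{lem:paths}) therefore replaces the expansion of the inverse
matrix into paths, the signed sum over path systems, the cancellation of the
intersecting systems, and the proof that the remaining terms do not cancel.

The equality of generic ranks and path counts is classical, and we claim no
novelty for it. It goes back to the representation of gammoids by \citet{Mason}
and \citet{Lindstrom}; see \citet{Ardila}. It can also be approached through the
duality between paths and bipartite matchings \citep{IP}, which \citet{Dai} use
for non-Gaussian models with latent variables, or through Menger's theorem, as in
\citet{HGB}. The last paper proves a similar criterion for dynamical networks
and, like us, examines one column of the difference of two candidate matrices.
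The closest precedent for our induction is in linear network coding, where
vectors are chosen in topological order so that exchanging a vector for its
successor on a path preserves linear independence \citep{LYC,Jaggi}. We borrow
this exchange step. Running it in both directions gives the upper and the lower
bound on the rank together, with no appeal to cuts or flows.

\subsection{Organization of the Paper}

Section~\ref{sec:model} defines the model and generic identifiability.
Section~\ref{sec:proof} states and proves the criterion.
Section~\ref{sec:generic} exhibits errors that satisfy the genericity assumption,
so that not even their existence has to be quoted. Section~\ref{sec:conc}
discusses the limits of the argument.

\subsection{Notation}

Let $\GG$ be an ADMG on $V=\{1,\dots,p\}$, with directed part $\GG_D$ and
bidirected part $\GG_B$. We number the nodes so that $w\to u$ implies $w<u$.
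Paths are directed and may consist of a single node. Two paths are
\emph{disjoint} if they share no node. We write $\pa(u)=\{w: w\to u\}$, and
$\an(u)$ for the set of nodes with a path to $u$, including $u$. Further,
\[
\Sib(u)=\{u\}\cup\{z: z\leftrightarrow u\},\qquad
\Sib(C)=\bigcup_{u\in C}\Sib(u),
\]
so that $z\in\Sib(u)$ if and only if $u\in\Sib(z)$. A nonempty set $C\subseteq V$
is \emph{connected} if it induces a connected subgraph of $\GG_B$. The space
$\R^{\GG_D}$ consists of the real $p\times p$ matrices $\Lambda=(\lambda_{wu})$
with $\lambda_{wu}=0$ unless $w\to u$. For $Q\subseteq\pa(v)$, we put
$\lambda_{Q,v}=(\lambda_{wv})_{w\in Q}$.

\section{Mixed Graph Models and Generic Identifiability}\label{sec:model}

The admissible errors form the class $\MM(\GG_B)$ of random vectors with the
connected set Markov property \citep{Richardson}:
\begin{equation}\label{eq:markov}
\eps_C\indep\eps_{V\setminus\Sib(C)}\qquad\text{for every connected } C\subseteq V.
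\end{equation}
Given $\Lambda\in\R^{\GG_D}$ and $\eps\in\MM(\GG_B)$, successive substitution in
\eqref{eq:model} yields the solution $X=(I-\Lambda)^{-T}\eps$. It expresses $X_u$
as $\eps_u$ plus a linear combination of the errors at $\an(u)\setminus\{u\}$.
Whenever we speak of the coefficient of an error, we refer to this expansion.

\begin{definition}\label{def:compatible}
A matrix $\tilde\Lambda\in\R^{\GG_D}$ is \emph{compatible} with $X$ if
$(I-\tilde\Lambda)^{-T}\eps'$ has the distribution of $X$ for some
$\eps'\in\MM(\GG_B)$. A collection of entries of $\Lambda$ is \emph{identifiable
at} $(\Lambda,\eps)$ if every compatible matrix agrees with $\Lambda$ in these
entries.
\end{definition}

Property \eqref{eq:markov} depends only on the distribution. Hence
$\tilde\Lambda$ is compatible if and only if the residual vector
$\tilde\eps=(I-\tilde\Lambda)^TX$ lies in $\MM(\GG_B)$. Its coordinates are
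\begin{equation}\label{eq:residual}
\tilde\eps_u=\eps_u+\sum_{w\in\pa(u)}(\lambda_{wu}-\tilde\lambda_{wu})X_w .
\end{equation}
By acyclicity, $\eps_u$ has coefficient $1$ in $\tilde\eps_u$.

We use the genericity condition of \citet[Assumption~1]{TDE} for the true errors.

\begin{assumption}\label{ass}
The vector $\eps$ lies in $\MM(\GG_B)$, and if $a,b\in\R^V$ satisfy
$a^T\eps\indep b^T\eps$, then $a_ub_z=0$ for all $u\in V$ and $z\in\Sib(u)$.
\end{assumption}

As in that paper, \emph{generically identifiable} means identifiable at every
pair $(\Lambda,\eps)$ in which $\Lambda$ avoids a fixed Lebesgue null subset of
$\R^{\GG_D}$ and $\eps$ satisfies Assumption~\ref{ass}. No moments are required,
and the competing errors $\eps'$ in Definition~\ref{def:compatible} need not
satisfy the assumption.

\section{Proof of the Necessary and Sufficient Condition}\label{sec:proof}

Fix a node $v\in V$. The criterion is phrased in the following terms
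\citep[Defs.~3.2 and~3.4]{TDE}.

\begin{definition}\label{def:rank}
The \emph{removable ancestors} of $v$ are the elements of
\[
R_v=\{u\in\an(v): \Sib(u)\not\subseteq\Sib(v)\}.
\]
Call $S\subseteq V$ \emph{linked} if it is the set of end nodes of a family of
pairwise disjoint paths that start in $R_v$. The \emph{$v$-rank} $r^v_S$ is the
largest size of a linked subset of $S$.
\end{definition}

For $u\in V$, let $x_u\in\R^{R_v}$ list the coefficients in $X_u$ of the errors
indexed by $R_v$. By \eqref{eq:model},
\begin{equation}\label{eq:x}
x_u=\sum_{w\in\pa(u)}\lambda_{wu}x_w+e_u,
\end{equation}
where $e_u$ is the $u$-th unit vector if $u\in R_v$, and $e_u=0$ otherwise. We
write $L_S$ for the span of $(x_u)_{u\in S}$, and we call $S$ \emph{free} if this
family is linearly independent.

The first lemma shows that the possible changes in the equation for $X_v$ are the
linear relations among the vectors of the parents of $v$.

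\begin{lemma}\label{lem:shift}
Let $\Lambda\in\R^{\GG_D}$, let $\eps$ satisfy Assumption~\ref{ass}, and let
$\delta\in\R^{\pa(v)}$. There is a compatible matrix $\tilde\Lambda$ with
$\tilde\lambda_{\pa(v),v}=\lambda_{\pa(v),v}-\delta$ if and only if
$\sum_{w\in\pa(v)}\delta_wx_w=0$.
\end{lemma}

\begin{proof}
Since $v\notin R_v$, equation \eqref{eq:residual} shows that for any
$\tilde\Lambda$ with this column, $\sum_w\delta_wx_w$ lists the coefficients in
$\tilde\eps_v$ of the errors indexed by $R_v$.

Suppose that $\tilde\Lambda$ is compatible. Given $u\in R_v$, pick
$z\in\Sib(u)\setminus\Sib(v)$. The Markov property for $C=\{v\}$ gives
$\tilde\eps_v\indep\tilde\eps_z$. As $\eps_z$ has coefficient $1$ in
$\tilde\eps_z$, Assumption~\ref{ass} forces $\eps_u$ to have coefficient $0$ in
$\tilde\eps_v$. Thus $\sum_w\delta_wx_w=0$.

Conversely, suppose that this sum vanishes, and obtain $\tilde\Lambda$ from
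$\Lambda$ by changing column $v$ only. Then $\tilde\eps_u=\eps_u$ for $u\neq v$,
and $\tilde\eps_v$ is a function of $\eps_D$, where $D=\an(v)\setminus R_v$. By
the definition of $R_v$,
\[
v\in D\subseteq\Sib(D)=\Sib(v).
\]
Let $C$ be connected and $F=V\setminus\Sib(C)$. We need
$\tilde\eps_C\indep\tilde\eps_F$, which is just \eqref{eq:markov} if
$v\notin C\cup F$.
\begin{itemize}
\item If $v\in C$, then $C\cup D$ is connected and $\Sib(C\cup D)=\Sib(C)$. So
$\tilde\eps_C$, being a function of $\eps_{C\cup D}$, is independent of
$\eps_F=\tilde\eps_F$.
\item If $v\in F$, then $\Sib(D)=\Sib(v)$ misses $C$, that is, $D\subseteq F$. So
$\tilde\eps_F$, being a function of $\eps_F$, is independent of
$\eps_C=\tilde\eps_C$.\qedhere
\end{itemize}
\end{proof}

The second lemma reads linear independence off the graph.

\begin{lemma}\label{lem:paths}
For all $\Lambda$ outside a null set, the free subsets of $V$ are exactly the
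linked ones. In particular, $\dim L_S=r^v_S$ for every $S\subseteq V$.
\end{lemma}

\begin{proof}
The empty set is both free and linked. For $S\neq\emptyset$, put $u=\max S$ and
$T=S\setminus\{u\}$. By induction on $\max S$, it suffices to show that both
properties obey the following rules.
\begin{itemize}
\item[(a)] If $u\in R_v$, then $S$ has the property if and only if $T$ has it.
\item[(b)] If $u\notin R_v$, then $S$ has the property if and only if
$T\cup\{w\}$ has it for some $w\in\pa(u)\setminus T$.
\end{itemize}

\emph{Linked sets.} A path that ends at a node smaller than $u$ avoids $u$. For
(a), discard the path that ends at $u$, or conversely add the one-node path $u$.
For (b), the path that ends at $u$ has a last edge $w\to u$, and $w\notin T$ by
disjointness. Delete this edge, or conversely append it to the path that ends at
$w$.

\emph{Free sets.} Rule (a) holds because the $u$-th coordinate is $1$ in $x_u$
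and $0$ throughout $L_T$. For (b), let $S$ be free. Then $T$ is free and
$x_u=\sum_{w\in\pa(u)}\lambda_{wu}x_w\notin L_T$. Hence $x_w\notin L_T$ for some
parent $w$, so $w\notin T$ and $T\cup\{w\}$ is free.

For the converse in (b), fix $w\in\pa(u)\setminus T$, and let $N$ be the set of
$\Lambda$ for which $T\cup\{w\}$ is free but $S$ is not. It is a Borel set, since
freeness is an open condition on $\Lambda$. On $N$ we have $x_w\notin L_T$ and
$x_u\in L_T$. Adding $t\neq0$ to $\lambda_{wu}$ leaves the vectors of all nodes
smaller than $u$ unchanged and turns $x_u$ into $x_u+tx_w\notin L_T$. So $N$
meets each line parallel to the $\lambda_{wu}$-axis at most once, and it is null
by Fubini's theorem. Excluding these sets for the finitely many pairs $(S,w)$
establishes (b).
\end{proof}

The criterion follows by counting dimensions.

\begin{theorem}[{\citealp[Thm.~3.6]{TDE}}]\label{thm:main}
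For any node $v$ and any $Q\subseteq\pa(v)$, generic identifiability of
$\lambda_{Q,v}$ is equivalent to
\begin{equation}\label{eq:criterion}
r^v_{\pa(v)\setminus Q}=r^v_{\pa(v)}-|Q| .
\end{equation}
More precisely, for every $\Lambda$ outside a fixed null set and every $\eps$
satisfying Assumption~\ref{ass}, the vector $\lambda_{Q,v}$ is identifiable at
$(\Lambda,\eps)$ if and only if \eqref{eq:criterion} holds.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:shift}, $\lambda_{Q,v}$ is identifiable at $(\Lambda,\eps)$ if
and only if every relation $\sum_{w\in\pa(v)}\delta_wx_w=0$ has $\delta_Q=0$.
This says that $(x_w)_{w\in Q}$ is linearly independent modulo
$L_{\pa(v)\setminus Q}$, that is,
\[
\dim L_{\pa(v)}=\dim L_{\pa(v)\setminus Q}+|Q| .
\]
Outside the null set of Lemma~\ref{lem:paths}, this is \eqref{eq:criterion}. The
first assertion follows from the second, because errors satisfying
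Assumption~\ref{ass} exist (Lemma~\ref{lem:exist}).
\end{proof}

\begin{example}
In Example~\ref{ex:intro}, we have $R_5=\{1,4\}$, and the parents of $5$ have the
vectors $x_2=\lambda_{12}e_1$, $x_3=\lambda_{13}e_1$ and $x_4=e_4$. Generically,
their only relation up to scale is $\lambda_{13}x_2-\lambda_{12}x_3=0$, so
$\lambda_{45}$ is identifiable. Accordingly, deleting $4$ from $\pa(5)$ lowers
the $5$-rank from $2$ to $1$, while deleting $2$ or $3$ does not lower it.
\end{example}

Taking $Q=\pa(v)$ at every node gives the criterion for the whole matrix.

\begin{corollary}[{\citealp[Thm.~3.8]{TDE}}]
Generic identifiability of $\Lambda$ is equivalent to the existence, for each
$v\in V$, of $|\pa(v)|$ pairwise disjoint paths from $R_v$ to $\pa(v)$.
\end{corollary}

\begin{remark}
Lemma~3.3 of \citet{TDE} also shows that admissible changes in different columns
can be combined. The theorem does not need this, but it follows by making the
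changes one at a time, in the order $v=p,\dots,1$. At step $v$, the errors
indexed by $\an(v)$ are still the original ones. The second half of the proof of
Lemma~\ref{lem:shift}, which does not use Assumption~\ref{ass}, then shows that
the step preserves the Markov property.
\end{remark}

\section{Errors That Satisfy the Genericity Condition}\label{sec:generic}

Assumption~\ref{ass} is studied in detail by \citet[\S5]{TDE}. We only need to
know that it is not vacuous. For this we take their factor model with one latent
variable per bidirected edge and set all loadings equal to one. A fourth-moment
identity then does the work of the Darmois--Skitovich theorem.

\begin{lemma}\label{lem:exist}
Attach independent variables $\eta_i$, uniform on $\{-1,1\}$, to the nodes and to
the (unordered) edges of $\GG_B$. Then
$\eps_u=\eta_u+\sum_{z\,:\,z\leftrightarrow u}\eta_{\{u,z\}}$ defines a vector
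that satisfies Assumption~\ref{ass}.
\end{lemma}

\begin{proof}
The two sides of \eqref{eq:markov} involve disjoint sets of the $\eta_i$, so
$\eps\in\MM(\GG_B)$. For $Y=\sum_i\alpha_i\eta_i$ and $Z=\sum_i\beta_i\eta_i$,
multiplying out gives
\[
\E[Y^2Z^2]=\E[Y^2]\,\E[Z^2]+2\,\E[YZ]^2-2\sum_i\alpha_i^2\beta_i^2 .
\]
Hence $Y\indep Z$ implies $\alpha_i\beta_i=0$ for all $i$. For $Y=a^T\eps$ and
$Z=b^T\eps$, this reads $a_ub_u=0$ at each node and $(a_u+a_z)(b_u+b_z)=0$ at
each edge $u\leftrightarrow z$. If an edge had $a_ub_z\neq0$, the node equations
would give $b_u=a_z=0$, and the edge equation would fail.
\end{proof}

\section{Conclusions}\label{sec:conc}

The criterion rests on two facts. A combination of the parents of $v$ can be
moved into $\eps_v$ exactly when the errors of the removable ancestors cancel in
it. Whether they can cancel is decided by the same recursion that decides whether
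disjoint paths exist. We close with two comments on scope.

\paragraph*{Feedback Loops.}
Acyclicity supplies both the coefficient $1$ in Lemma~\ref{lem:shift} and the
order for the induction in Lemma~\ref{lem:paths}. Our proof therefore does not
cover cyclic graphs, for which the criterion is no longer sufficient
\citep[\S6]{TDE}.

\paragraph*{Other Error Classes.}
The distribution of the errors plays no part in Lemma~\ref{lem:paths}. To
transfer the criterion to another class of errors, such as one defined by moment
restrictions, it would be enough to prove an analogue of Lemma~\ref{lem:shift}.

\end{document}
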